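# ESTIMATION OF AN ANALYTIC SPECTRAL DENSITY ON A BAND WHEN THE REST OF THE SPECTRUM IS ARBITRARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian sequence is observed at $T$ consecutive points. On an interval $[a,b]\subset(0,\pi)$ its spectral density coincides with a function analytic and bounded by $M$ in a bounded region $G$. Outside $\pm[a,b]$ the spectral measure is arbitrary, with mass at most a known number $V\ge1$. We show that Ibragimov's minimax rates in $L_p[a,b]$ hold for all $1\le p\le\infty$ if and only if $\ln V=O(T/\ln^2T)$. For simply connected $G$ symmetric about the real axis we find the exact constants when $T^{-1}\ln V\,\ln^2T$ has a finite limit, and the exact power of $T$ when $\ln V\sim\kappa T$, $0<\kappa<\kappa^*$. Above the explicit threshold $\kappa^*$ no uniformly consistent estimator exists.

*Key words and phrases:* spectral density, minimax risk, exact constants, leakage, equilibrium measure.

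## 1. Introduction.

Suppose that we observe $X=(X_1,\dots,X_T)$, a segment of a real centred stationary Gaussian sequence with $\mathbf EX_tX_0=\int_{-\pi}^{\pi}e^{it\lambda}F(d\lambda)$. Fix an interval $[a,b]$, put $B=[a,b]\cup[-b,-a]$, and let $B^c$ be the complement of $B$ on the circle. Let $G\supset[a,b]$ be a bounded region of the complex plane and $A(G,M)$ the set of functions analytic in $G$ and bounded there by $M$.

For a known number $V=V_T\ge1$ let $\mathcal F(V)$ consist of all symmetric spectral measures $F$ with two properties:

- on $[a,b]$ the measure $F$ has a density $f$ which is the restriction of a function from $A(G,M)$;
- $F(B^c)\le V$.

Thus $F$ may have poles, atoms or a singular part outside the band. With $|\cdot|_p$ the norm of $L_p[a,b]$, the minimax risk is
$$\Delta_p(T)=\inf_{\hat f}\sup_{F\in\mathcal F(V_T)}\mathbf E_F|\hat f-f|_p,\qquad1\le p\le\infty.\tag{1.1}$$

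For functions analytic in a strip, exact asymptotics are known in the white noise model [3], [4] and, under quadratic loss, for spectral densities [5]. Regression with functions analytic in an ellipse is treated in [6]. For spectral densities analytic in a bounded region, Ibragimov [1] obtained the orders $\Delta_p(T)\asymp r_p(T)$, where
$$r_p(T)=\begin{cases}T^{-1/2}(\ln T)^{1/2},&1\le p<4,\\ T^{-1/2}(\ln T)^{1/2}(\ln\ln T)^{1/4},&p=4,\\ T^{-1/2}(\ln T)^{1-2/p},&4<p\le\infty.\end{cases}\tag{1.2}$$
As in the lower bounds of [1, sect. 3.4], we require only the restriction of the density to $[a,b]$ to continue analytically.

The theorem of [1] gives no constants and states no condition on the rest of the spectrum. Some condition is needed, because power leaks into the band from outside. Leakage was analysed by Dahlhaus [7] for classes of processes that grow with $T$, and extrapolation of an entire spectral density from a prescribed band by Ibragimov [2]. Here we find the constants in (1.2), the precise condition on $V_T$ under which these rates hold, and what replaces them when it fails. The statement needs three groups of notation.

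*The region.* Let $G$ be simply connected and symmetric about the real axis. Map $G\setminus[a,b]$ conformally and symmetrically onto an annulus $1<|w|<R$ and put $\psi=(w+w^{-1})/2$. Then $\psi$ maps $G$ conformally onto the ellipse $E_R$ with foci $\pm1$ and sum of half-axes $R$, and we may take $\psi(a)=-1$, $\psi(b)=1$. Set
$$m(\lambda)=\frac{\psi'(\lambda)}{\ln R\,\sqrt{1-\psi^2(\lambda)}},\qquad d_a=\frac{\psi'(a)}{2\ln^2R},\qquad d_b=\frac{\psi'(b)}{2\ln^2R}.$$
For an interval $J\subset[a,b]$ let $\omega_J$ be harmonic in $G\setminus J$, equal to $1$ on $J$ and to $0$ on $\partial G$. Put $\omega(J)=\min_{[a,b]}\omega_J$.

*The visible part of the band.* Let $0<a<b<\pi$. For $a\le\alpha\le\beta\le b$ put
$$D(\lambda)=\frac{(\cos\lambda-\cos\alpha)(\cos\lambda-\cos\beta)}{(\cos\lambda-\cos a)(\cos\lambda-\cos b)},$$
and consider the equations
$$\int_a^\alpha\sqrt{-D}\,d\lambda=\int_\beta^b\sqrt{-D}\,d\lambda=\kappa.\tag{1.3}$$
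Exactly one value $\kappa=\kappa^*$ admits a solution with $\alpha=\beta$. For $0\le\kappa\le\kappa^*$ there is a unique solution $J_\kappa=[\alpha,\beta]$ (Lemma 2.1). If $a+b=\pi$, for instance, then $\kappa^*=\ln\cot(a/2)$.

*The constants.* Let $\Pi$ be the orthogonal projection in $L_2(0,\infty)$ with the Bessel kernel
$$k_y(y')=\tfrac12\int_0^1t\,\mathrm J_0(t\sqrt y)\,\mathrm J_0(t\sqrt{y'})\,dt.$$
For $\sigma\ge0$ put $w_\sigma(y)=\sqrt{(1-\sigma/y)_+}$ and $S_\sigma=\Pi w_\sigma\Pi+I-\Pi$. Let $\zeta_\sigma$ be the centred Gaussian process on $[0,\infty)$ with covariance $(S_\sigma^{-1}k_y,k_{y'})$. Given $\tau\ge0$, let $\zeta^a,\zeta^b$ be independent and distributed as $\zeta_{2d_a\tau/\pi}$ and $\zeta_{2d_b\tau/\pi}$. With $\xi$ standard normal, define
$$\begin{aligned}
C_p(\tau)&=M\Big(\mathbf E|\xi|^p\int_a^bm^{p/2}d\lambda\Big)^{1/p},&&1\le p<4,\\
C_4(\tau)&=M\big(6(d_a+d_b)\big)^{1/4},\\
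C_p(\tau)&=\sqrt{2\pi}\,M\,\mathbf E\Big(\int_0^\infty\big(d_a^{p/2-1}|\zeta^a|^p+d_b^{p/2-1}|\zeta^b|^p\big)dy\Big)^{1/p},&&4<p<\infty,\\
C_\infty(\tau)&=\sqrt{2\pi}\,M\,\mathbf E\max\big(\sqrt{d_a}\sup|\zeta^a|,\ \sqrt{d_b}\sup|\zeta^b|\big).
\end{aligned}$$
For $p\le4$ these do not depend on $\tau$; for example $C_2=M\sqrt{\pi/\ln R}$. The proof of Lemma 2.5 shows that $S_\sigma$ is invertible and that all the constants are finite.

**Theorem 1.1.** *Let $0<a<b<\pi$ and $1\le p\le\infty$, and let the bounded region $G$ be simply connected and symmetric about the real axis. Put $\kappa_T=T^{-1}\ln V_T$.*

*(i) If $\kappa_T\ln^2T\to\tau\in[0,\infty)$, then*
$$\Delta_p(T)=(1+o(1))\,C_p(\tau)\,r_p(T).\tag{1.4}$$

*(ii) Let $\kappa_T\to0$ and put*
$$u_T=\Big(\frac2\pi\max(d_a,d_b)\,\kappa_T\Big)^{1/2}\ln T,\qquad r_p^*=T^{-1/2}(\ln T)^{1-2/p}.$$
*For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that for large $T$*
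$$\max\big\{(1-\varepsilon)C_p(0)r_p,\ c\,r_p^*e^{(1-\varepsilon)u_T}\big\}\le\Delta_p(T)\le(1+\varepsilon)C_p(0)r_p+Cr_p^*e^{(1+\varepsilon)u_T}.\tag{1.5}$$

*(iii) If $\kappa_T\to\kappa\in(0,\kappa^*)$, then $\Delta_p(T)=T^{-\omega(J_\kappa)/2+o(1)}$. Here $0<\omega(J_\kappa)<1$.*

*(iv) If $\liminf\kappa_T>\kappa^*$, then $\Delta_p(T)\to\frac M2(b-a)^{1/p}$, the maximal risk of the constant estimator $M/2$.*

A fixed $V$ corresponds to $\tau=0$, so (i) makes all three relations (1.2) exact. By (ii), for $p<4$ the asymptotics $\Delta_p\sim C_p(0)r_p$ persist as long as $\limsup u_T/\ln\ln T<2/p-1/2$. For $p=4$ they persist as long as $\limsup u_T/\ln\ln\ln T<1/4$. Under the opposite strict inequalities $\Delta_p/r_p$ is unbounded.

The two main thresholds do not depend on the shape of $G$.

**Theorem 1.2.** *Let $[a,b]\subset(-\pi,\pi)$, $ab\ne0$, and let $G\supset[a,b]$ be any bounded region.*

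*(i) If $\ln V_T=O(T/\ln^2T)$, then $\Delta_p(T)\asymp r_p(T)$ for all $1\le p\le\infty$. For each $p>4$ this condition is also necessary.*

*(ii) There is $\kappa^*>0$, depending only on $[a,b]$, such that $\Delta_p(T)=O(T^{-c})$ for some $c>0$ if $\limsup\kappa_T<\kappa^*$, and $\Delta_p(T)\to\frac M2(b-a)^{1/p}$ if $\liminf\kappa_T>\kappa^*$.*

The endpoints $0,\pm\pi$ and the case $\kappa_T\to\kappa^*$ are not treated. Sections 2–4 contain the proof of Theorem 1.1, and Section 5 that of Theorem 1.2.

## 2. Proof of Theorem 1.1. Auxiliary results.

**2.1.** The letters $c,C$ stand for positive constants independent of $T$, $V$ and $F$. They may depend on fixed auxiliary parameters such as $\varepsilon$. We write $\|g\|_{\rm Lip}$ for the supremum of $|g|$ plus its Lipschitz constant, $\|\cdot\|_p$ for the norm of $L_p(-1,1)$, and $\mathcal P_n$ for the real polynomials of degree less than $n$.

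For $q\in\mathcal P_n$ we use the inequalities of Markov, Nikolskii and Bernstein [8], [9]:
$$\|q'\|_\infty\le n^2\|q\|_\infty,\qquad\|q\|_p\le Cn^{2/r-2/p}\|q\|_r\ \ (r\le p),\qquad|q(z)|\le\big|z+\sqrt{z^2-1}\big|^n\|q\|_\infty.\tag{2.1}$$
By Videnskii's theorem the first also holds, up to a constant, for trigonometric polynomials on a fixed arc. By Bernstein's theorem every real function from $A(E_R,1)$ is within $CR^{-n}$ of $\mathcal P_n$ on $[-1,1]$.

We also use the following facts about a centred Gaussian vector $Z$ in a finite-dimensional normed space [10], [11]:

- $\mathbf E\|Z\|$ does not decrease when the covariance increases;
- $\mathbf E\|Z\|^2\le C(\mathbf E\|Z\|)^2$;
- $\mathbf P(\|Z-g\|\le t)\le\mathbf P(\|Z\|\le t)$ for every $g$ (Anderson's inequality).

Finally, an $L$-Lipschitz function of a standard Gaussian vector has fourth central moment at most $CL^4$.

Put $\rho=\sqrt{D_+}$, $\mu(d\lambda)=\rho\,d\lambda/2\pi$ and $U(\lambda)=\int\ln|e^{i\lambda}-e^{it}|\,\mu(dt)$. The next lemma says that $\mu$ is the equilibrium measure in a step external field. For a step on a single arc this measure was found by Charlier and Claeys [12], [13].

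**Lemma 2.1.** *The number $\kappa^*$ is well defined. For $0\le\kappa\le\kappa^*$ the equations (1.3) have a unique solution. It is continuous in $\kappa$, it has $\alpha<\beta$ for $\kappa<\kappa^*$, and*
$$\alpha-a\sim b-\beta\sim2\kappa/\pi,\qquad\kappa\to0.\tag{2.2}$$
*The measure $\mu$ is a probability measure, and $U$ is even and $\frac12$-Hölder uniformly in $\kappa$. With $\ell=2U(\alpha)$, the function $\ell-2U$ equals $0$ on $[\alpha,\beta]$, $\kappa$ on $B^c$, $\int_\lambda^\alpha\sqrt{-D}$ on $[a,\alpha]$, and $\int_\beta^\lambda\sqrt{-D}$ on $[\beta,b]$. In particular*
$$2U+\kappa\mathbf 1_{B^c}\le\ell,\quad\text{with equality }\mu\text{-a.e.}\tag{2.3}$$

*Proof.* For $|z|<1$ put $w=(z+z^{-1})/2$ and, with principal branches,
$$H(z)=\Big(\frac{w-\cos\alpha}{w-\cos a}\Big)^{1/2}\Big(\frac{w-\cos\beta}{w-\cos b}\Big)^{1/2}.$$
This function is analytic, $H(0)=1$, and $|H(z)|\le C\operatorname{dist}(z,\{e^{\pm ia},e^{\pm ib}\})^{-1/2}$. So it lies in the Hardy class $H^1$. For $0<\lambda<\pi$ its boundary values are $i\sqrt{-D}$ on $(a,\alpha)$, $-i\sqrt{-D}$ on $(\beta,b)$, and $\rho$ elsewhere. Hence $\mu$ has mass one and $H=1+2\sum_{k\ge1}\mu_kz^k$, where $\mu_k=\int\cos k\lambda\,d\mu$. Since $U=-\sum\mu_kk^{-1}\cos k\lambda$, we get $2U'=\operatorname{Im}H$. This gives the assertions about $U$ for any solution of (1.3).

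Call the integrals in (1.3) $I_1,I_2$. They are continuous, and $I_1-I_2$ is strictly increasing in both $\alpha$ and $\beta$. On each segment $\beta-\alpha=l$, $0\le l\le b-a$, it passes from a nonpositive to a nonnegative value. So it has exactly one zero there, and this zero is continuous in $l$. The common value $\kappa(l)$ of $I_1,I_2$ is continuous, with $\kappa(b-a)=0$ and $\kappa(0)=\kappa^*$.

If two solutions have the same $\kappa$, then (2.3), applied to both, gives
$$\sum_k(\mu_k-\tilde\mu_k)^2/k=\int(U-\tilde U)\,d(\tilde\mu-\mu)\le0.$$
So their measures, and therefore their lengths $l$, coincide. Thus $\kappa(l)$ is strictly decreasing, which proves existence, uniqueness and continuity. As $\kappa\to0$ we have $\alpha\to a$, $\beta\to b$ and
$$I_1\sim\int_0^{\alpha-a}\sqrt{(\alpha-a-t)/t}\,dt=\pi(\alpha-a)/2.$$
The integral $I_2$ is treated in the same way. ∎

On $[\alpha,\beta]$ we have
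$$\rho^2=\Big(1-\frac{\cos a-\cos\alpha}{\cos a-\cos\lambda}\Big)\Big(1-\frac{\cos\beta-\cos b}{\cos\lambda-\cos b}\Big),\tag{2.4}$$
so $\rho\le1$ on $[a,b]$. From now on $\rho,\mu,U,\ell$ correspond to $\kappa=\kappa_T$.

**2.2.** Let $\nu$ have density $1$ on $B$ and $e^s$ on $B^c$, where
$$e^s=T^3V\ \text{ in Section 3},\qquad e^s=V/(2\pi M)\ \text{ in Section 4}.$$
In both cases $s\ge-C$ and $|s-T\kappa_T|\le C\ln T$. Let $K(\lambda,\lambda')$ be the kernel of the projection $\mathcal K$ of $L_2(\nu)$ onto the polynomials of degree less than $T$ in $z=e^{i\lambda}$. Then $K(\lambda):=K(\lambda,\lambda)$ is the maximum of $|q(e^{i\lambda})|^2$ over such polynomials of unit norm.

**Lemma 2.2.** *(i) $K(\lambda)\le CT$ everywhere, and $K(\lambda)\le CT^2e^{-s}$ on the closure of $B^c$.*

*(ii) $\iint|e^{i\lambda}-e^{i\lambda'}|^2|K(\lambda,\lambda')|^2d\nu\,d\nu\le2$.*

*(iii) $K(\lambda)\le CT^2e^{T\kappa^*-s}$. If $\kappa_T\le\kappa^*$, then also $K(\lambda)\le T^Ce^{-T(\ell-2U(\lambda))}$.*

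*(iv) If $\kappa_T\le\kappa^*$, then for every Lipschitz function $g$ on $[a,b]$*
$$\Big|\int_a^bg\,\Big(K-\frac{T\rho}{2\pi}\Big)d\lambda\Big|\le CT^{4/5}\|g\|_{\rm Lip}.$$

*Proof.* (i) The first bound follows from $\nu\ge c\,d\lambda$. By Videnskii's inequality, on each arc of $B^c$ the function $|q|^2$ exceeds half of its maximum on an interval of length $cT^{-2}$. This gives the second.

(ii) The integral is the squared Hilbert–Schmidt norm of $z\mathcal K\bar z-\mathcal K$. These two projections have rank $T$, and their ranges share a subspace of dimension $T-1$.

(iii) Extend $U$ to the plane as the logarithmic potential of $\mu$. For $q$ of unit norm the function $\ln|q|^2-2TU$ is subharmonic off the support of $\mu$ and tends to $-\infty$ at infinity. On the support it is at most $C\ln T-T\ell$, by (i) and Lemma 2.1. The maximum principle gives the second bound. For the first, argue in the same way with the measure corresponding to $\kappa^*$. It is supported by the closure of $B^c$, where the function is at most $\ln(CT^2)-s-T(\ell-\kappa^*)$, and $2U\le\ell$ on the circle.

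(iv) We use the regularised energy argument for log-gases (cf. [14]). Let $\lambda_1,\dots,\lambda_T$ have joint density $e^{\mathcal H}/\mathcal Z$, where
$$\mathcal H=\sum_{j\ne l}\ln|z_j-z_l|+s\sum_j\mathbf 1_{B^c}(\lambda_j),\qquad z_j=e^{i\lambda_j}.$$
This is the determinantal process with kernel $K$ (see [13]), so $\mathbf E\sum_jg(\lambda_j)=\int gK\,d\nu$. The functions $\rho$ are bounded in $L_{3/2}$, hence $\int\ln\rho\,d\mu\le C$. Jensen's inequality with respect to $\mu^{\otimes T}$ and (2.3) now give
$$\ln\mathcal Z\ge T^2\Big(\ell-\int U\,d\mu\Big)-CT\ln T.$$

Let $r=1-T^{-2}$. The Poisson mean $U_r$ satisfies $|U_r-U|\le C/T$. Put
$$\delta_k=\sum_jz_j^k-T\mu_k,\qquad\mathcal E=\sum_{k\ge1}r^k|\delta_k|^2/k.$$
We have $r|z_j-z_l|^2\le|z_j-rz_l|^2$ and $\ln|z_j-rz_l|=-\sum_kr^kk^{-1}\cos k(\lambda_j-\lambda_l)$. Therefore
$$\sum_{j\ne l}\ln|z_j-z_l|\le-\mathcal E+2T\sum_jU_r(\lambda_j)-T^2\int U_r\,d\mu+CT\ln T.$$
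By (2.3), $\mathcal H-\ln\mathcal Z\le-\mathcal E+CT\ln T$. Thus $\mathbf E\mathcal E\le\ln\mathbf Ee^{\mathcal E}\le CT\ln T$, and so $\sum_{k\le T}|\mathbf E\delta_k|^2/k\le CT\ln T$.

A Lipschitz function $g$ on the circle differs from its Fejér mean of order $T$ by at most $C\|g\|_{\rm Lip}T^{-1}\ln T$. By the Cauchy inequality,
$$\Big|\int g\,(K\,d\nu-T\,d\mu)\Big|\le C\|g\|_{\rm Lip}\sqrt{T\ln T}.$$
If $g$ is given on $[a,b]$, multiply it by the piecewise linear cutoff which vanishes off $[a,b]$ and equals one at distance at least $T^{-1/4}$ from the endpoints. The norm grows at most $CT^{1/4}$ times. Since $K\le CT$ and $\rho\le1$, the integral in (iv) changes by at most $CT^{3/4}|g|_\infty$. ∎

Let $\Sigma(F)$ be the $T\times T$ Toeplitz matrix of a symmetric measure $F$, and put $Y=\Sigma(\nu)^{-1/2}X$. A real function $g$ on $[a,b]$ will be extended evenly to $B$ and by zero to $B^c$. Define
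$$A(g)=\Sigma(\nu)^{-1/2}\Sigma(g\,d\lambda)\Sigma(\nu)^{-1/2},\qquad Q(g,h)=\tfrac12\operatorname{tr}A(g)A(h),\qquad Q(g)=Q(g,g).$$
Then $\|A(g)\|\le|g|_\infty$, and the covariance matrix of $Y$ is
$$\Omega=A(f)+N,\qquad N\ge0,\qquad\operatorname{tr}N=\int_{B^c}K\,dF.\tag{2.5}$$
Further, $2Q(g,h)=\iint g(\lambda)h(\lambda')|K(\lambda,\lambda')|^2d\nu\,d\nu$. By the reproducing property,
$$Q(g,h)=\int_a^bghK\,d\lambda-\frac14\iint(g(\lambda)-g(\lambda'))(h(\lambda)-h(\lambda'))|K(\lambda,\lambda')|^2d\nu\,d\nu.\tag{2.6}$$
In particular
$$Q(g)\le\int_a^bg^2K\,d\lambda\le CT|g|_\infty^2.\tag{2.7}$$

**Lemma 2.3.** *If $\kappa_T\le\kappa^*$, then*
$$\Big|Q(g)-\frac T{2\pi}\int_a^bg^2\rho\,d\lambda\Big|\le CT^{4/5}\|g\|_{\rm Lip}^2.$$

*Proof.* Apply Lemma 2.2(iv) to the first term of (2.6). In the second, the pairs with a point in $B$ within $T^{-1/3}$ of $\partial B$ contribute at most $CT^{2/3}|g|_\infty^2$, by Lemma 2.2(i). For the other pairs $|g(\lambda)-g(\lambda')|\le CT^{1/3}\|g\|_{\rm Lip}|e^{i\lambda}-e^{i\lambda'}|$, and Lemma 2.2(ii) applies. ∎

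**2.3.** In this subsection $\kappa_T\to0$ and $n\asymp\ln T$. For $q\in\mathcal P_n$ put
$$\tilde\rho=\rho\circ\psi^{-1},\qquad\|q\|_\rho^2=\int_{-1}^1q^2\tilde\rho\,dx,\qquad\Psi q=\sqrt{\psi'}\,(q\circ\psi).$$
Then $\int_a^b(\Psi q)^2\rho\,d\lambda=\|q\|_\rho^2$ and $|\Psi q|_p\asymp\|q\|_p$. Let $Z_n$ be the standard Gaussian vector of the Euclidean space $(\mathcal P_n,\|\cdot\|_\rho)$. Sections 3 and 4 compare the minimax risk with
$$\Gamma_p(n)=M\sqrt{2\pi/T}\ \mathbf E|\Psi Z_n|_p.$$

By (2.2), the longer of the two end intervals on which $\tilde\rho$ vanishes has length $(1+o(1))t_0$, where $t_0=\frac2\pi\kappa_T\max(\psi'(a),\psi'(b))$. Put
$$v=n\sqrt{2t_0}=u_T\,\frac{2n\ln R}{\ln T}=o(n).$$
Let $P_k$ be the Legendre polynomials with $P_k(1)=1$.

**Lemma 2.4.** *For every $\varepsilon\in(0,1)$ and large $T$*
$$c\,n^{1-2/p}e^{(1-\varepsilon)v}\le\max_{q\in\mathcal P_n}\frac{\|q\|_p}{\|q\|_\rho}\le C\big(1+n^{1-2/p}e^{(1+\varepsilon)v}\big).$$

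*Proof.* Let $\delta=(1+\varepsilon)2\kappa_T/\pi$ and $\mathcal I=\psi([a+\delta,b-\delta])$. By (2.2) and (2.4), $\tilde\rho\ge c$ on $\mathcal I$. Hence (2.1) gives
$$\|q\|_{L_p(\mathcal I)}\le C(1+n^{1-2/p})\|q\|_\rho,\qquad\max_{\mathcal I}|q|\le Cn\|q\|_\rho.$$
Since $\operatorname{arccosh}(1+t)\le\sqrt{2t}$, the last inequality of (2.1) shows that $|q|\le Cn\,e^{(1+\varepsilon/2)v}\|q\|_\rho$ on $[-1,1]\setminus\mathcal I$. This set has length at most $Cv^2/n^2$, and the upper bound follows.

For the lower bound let $x\mapsto x^*$ be the affine map of $\psi([\alpha,\beta])$ onto $[-1,1]$ which puts the longer end interval to the right of $1$. Take
$$q(x)=\sum_{k<n}(2k+1)P_k(x^*).\tag{2.8}$$
Then $\|q\|_\rho\le Cn$. By Markov's inequality $q\ge n^2/2$ on an interval of length $cn^{-2}$, which settles the case $v\le1$. Let $v>1$. For $t\ge0$ Laplace's integral and convexity of the exponential give
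$$P_k(\cosh t)=\frac1\pi\int_0^\pi(\cosh t+\sinh t\cos\phi)^kd\phi\ge\frac1\pi\int_0^\pi e^{kt\cos\phi}d\phi\ge c\,e^{(1-\varepsilon)kt}.$$
On a part of the end interval of length at least $cn^{-2}$ we have $x^*=\cosh t$ with $t\ge(1-\varepsilon)v/n$. There the terms with $k\ge(1-\varepsilon)n$ give $q\ge cn^2e^{(1-\varepsilon)^3v}$. It remains to rename $\varepsilon$. ∎

By this lemma and Markov's inequality, $\|q\|_{\rm Lip}\le T^{o(1)}\|q\|_\rho$ on $\mathcal P_n$. Let $\gamma$ be a fixed smooth positive function on $[a,b]$. Lemma 2.3 now shows that, uniformly over $g=\gamma\cdot(q\circ\psi)$ with $q\in\mathcal P_n$,
$$Q(g)=(1+o(1))\frac T{2\pi}\int_a^bg^2\rho\,d\lambda,\qquad|g|_\infty\le T^{-1/2+o(1)}Q(g)^{1/2}.\tag{2.9}$$
Also, by Jensen's inequality, for every nonzero $q\in\mathcal P_n$
$$\Gamma_p(n)\ge cT^{-1/2}\|q\|_p/\|q\|_\rho.\tag{2.10}$$
In particular $\Gamma_p(n)\ge cT^{-1/2}$.

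**Lemma 2.5.** *If $n\sim\ln T/(2\ln R)$, then assertions (i) and (ii) of Theorem 1.1 hold with $\Gamma_p(n)$ in place of $\Delta_p(T)$.*

*Proof. Step 1: $\rho\equiv1$ and $p\le4$.* In this case denote $Z_n$ by $Z_n^0$. Its variance is $\Lambda_n(x)=\sum_{k<n}(k+\frac12)P_k^2(x)$. We have $|P_k|\le1$, and by [15, Theorems 7.3.3 and 8.21.13]
$$\sqrt{(k+\tfrac12)\sin\theta}\ P_k(\cos\theta)=\sqrt{2/\pi}\,\cos\big((k+\tfrac12)\theta-\tfrac\pi4\big)+O\big((1+k\sin\theta)^{-1}\big).\tag{2.11}$$
Summing the squares we get
$$\Lambda_n(x)\le C\min\Big(n^2,\frac n{\sqrt{1-x^2}}\Big),\qquad\Lambda_n(x)\sim\frac n{\pi\sqrt{1-x^2}}\ \text{ as }n\sqrt{1-x^2}\to\infty.\tag{2.12}$$
In the latter range the variance of $M\sqrt{2\pi/T}\,\Psi Z_n^0(\lambda)$ is therefore equivalent to $M^2m(\lambda)T^{-1}\ln T$. It follows that
$$M\sqrt{2\pi/T}\,\big(\mathbf E|\Psi Z_n^0|_p^p\big)^{1/p}\sim C_p(0)\,r_p(T).$$
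For $p<4$ this is dominated convergence. For $p=4$ note that $m^2\sim d_a/(\lambda-a)$ near $a$ and $m^2\sim d_b/(b-\lambda)$ near $b$. By (2.12) the integral of $m^2$ is cut off at distance of order $n^{-2}$ from the endpoints. It is thus equivalent to $2(d_a+d_b)\ln n$, while $\mathbf E\xi^4=3$.

By (2.1), $|\Psi Z_n^0|_p$ is a Lipschitz function of the Gaussian coefficients with constant $C(1+n^{1-2/p})$. This is of smaller order than $(\mathbf E|\Psi Z_n^0|_p^p)^{1/p}$, so the first moment has the same asymptotics.

*Step 2: $p>4$ and $\kappa_T\ln^2T\to\tau$.* The map
$$q\mapsto(2n^2)^{-1/2}q\big(1-y/(2n^2)\big)\,\mathbf 1_{\{y<4n^2\}}$$
embeds $L_2(-1,1)$ isometrically in $L_2(0,\infty)$. Let $\zeta_n^b$ be the image of $Z_n$, and define $\zeta_n^a$ in the same way at the other endpoint. Let $\Pi_n$ be the projection onto the image of $\mathcal P_n$ and $k^n_y$ its kernel.

By the Mehler–Heine formula $P_k(\cos(z/k))\to\mathrm J_0(z)$ [15, Theorem 8.1.1], $k^n_y(y')\to k_y(y')$ locally uniformly. Hence $\Pi_n\to\Pi$ weakly and, all of them being projections, strongly. Also $k^n_y\to k_y$ in $L_2$, since the squared norms $k^n_y(y)$ converge to $k_y(y)$.

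Put $w_n(y)=\tilde\rho(1-y/(2n^2))$ for $y<4n^2$, and $w_n=0$ otherwise. By (2.2) and (2.4), $w_n\to w_\sigma$ boundedly on $(0,\infty)$, where
$$\sigma=\lim2n^2\psi'(b)\cdot2\kappa_T/\pi=2d_b\tau/\pi.$$
Thus $S^{(n)}=\Pi_nw_n\Pi_n+I-\Pi_n$ converges strongly to $S_\sigma$. As $v$ is bounded, Lemma 2.4 with $p=2$ gives $S^{(n)}\ge cI$. So $S_\sigma\ge cI$ and the inverses converge strongly.

The covariance of $\zeta_n^b$ is $((S^{(n)})^{-1}k_y^n,k_{y'}^n)$, and it converges to that of $\zeta^b$. The same holds at $a$. The cross-covariance $((S^{(n)})^{-1}k^n_y,k^n_{4n^2-y'})$ tends to zero, because $k^n_{4n^2-y'}(\cdot)=k^n_{y'}(4n^2-\cdot)$ tends weakly to zero.

The bound $S^{(n)}\ge cI$ also gives $\operatorname{Var}Z_n\le C\Lambda_n$. Let $\mathcal I_L=\{|x|\le1-L/(2n^2)\}$ with $L$ fixed. By (2.12), for $4<p<\infty$,
$$\mathbf E\|Z_n\|_p^p\le Cn^{p-2},\qquad\mathbf E\int_{\mathcal I_L}|Z_n|^p\,dx\le Cn^{p-2}L^{1-p/4}.$$
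Take $p=6$ here and apply Nikolskii's inequality on $[-1,1]$ and on $\mathcal I_L$. For large $n$ we obtain
$$\mathbf E\|Z_n\|_\infty^6\le Cn^6,\qquad\mathbf E\max_{\mathcal I_L}|Z_n|^6\le Cn^6L^{-1/2}.$$
The constants in these four bounds do not depend on $L$.

By Markov's inequality the derivatives of $\zeta_n^a,\zeta_n^b$ are uniformly bounded in probability. Hence $(\zeta_n^a,\zeta_n^b)$ converges in law to $(\zeta^a,\zeta^b)$ in $C[0,L]^2$ for every $L$. The bounds on $\mathcal I_L$ pass to the limit processes and allow us to let $L\to\infty$. So $(2n^2)^{1/p-1/2}|\Psi Z_n|_p$ converges in law to
$$\Big(\int_0^\infty\big(\psi'(a)^{p/2-1}|\zeta^a|^p+\psi'(b)^{p/2-1}|\zeta^b|^p\big)dy\Big)^{1/p},$$
or to the corresponding maximum if $p=\infty$. The second moments are bounded, so the expectations converge. Since $2n^2\psi'(a)\sim d_a\ln^2T$ and $2n^2\psi'(b)\sim d_b\ln^2T$, this proves (i) for $p>4$. It includes the case $\rho\equiv1$.

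*Step 3: $\kappa_T\to0$.* Let $S\le I$ be the Gram matrix of the normalised Legendre polynomials for $\|\cdot\|_\rho$. In this basis $Z_n$ has covariance $S^{-1}$. So $Z_n$ is distributed as $Z_n^0+Z'$, where $Z'$ is independent of $Z_n^0$ and has covariance $S^{-1}-I$. By (2.2) and (2.4), $1-\tilde\rho(x)\le\min(1,C\kappa_T/(1-x^2))$. Therefore
$$\mathbf E\|Z'\|_\rho^2=\operatorname{tr}(I-S)=\int_{-1}^1(1-\tilde\rho)\Lambda_n\,dx\le Cn\sqrt{\kappa_T}\le Cv.$$
Lemma 2.4 gives
$$0\le\mathbf E|\Psi Z_n|_p-\mathbf E|\Psi Z_n^0|_p\le C\sqrt v\,\big(1+n^{1-2/p}e^{(1+\varepsilon)v}\big).$$
Here $\sqrt v=o(\sqrt n)$ and $v=(1+o(1))u_T$. Together with Steps 1 and 2, (2.10) and the lower bound of Lemma 2.4, this proves (ii). For $p\le4$ we have $r_p^*=o(r_p)$, so (i) follows from (ii). ∎

## 3. Upper bounds.

**3.1.** In this section $e^s=T^3V$. By (2.5) and Lemma 2.2(i), uniformly over $\mathcal F(V)$,
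$$\operatorname{tr}N\le C/T,\qquad\|\Omega\|\le M+C/T.$$
Thus the passage from $X$ to $Y$ removes the outer spectrum. The statistic $\hat Q(g)=\frac12Y^\top A(g)Y$ satisfies
$$|\mathbf E\hat Q(g)-Q(g,f)|\le C|g|_\infty/T,\qquad\operatorname{Var}\hat Q(g)=\tfrac12\operatorname{tr}(A(g)\Omega)^2\le(M+C/T)^2Q(g).\tag{3.1}$$

Let $\kappa_T\to0$, let $\varphi_1,\dots,\varphi_n$ be a $Q$-orthonormal basis of $\Psi\mathcal P_n$, and put
$$\hat f_n=\sum_{k=1}^n\hat Q(\varphi_k)\varphi_k.$$

**Theorem 3.1.** *Let $\kappa_T\to0$, $0<\varepsilon<1$ and $n=\lceil(1+\varepsilon)\ln T/(2\ln R)\rceil$. Then*
$$\sup_{F\in\mathcal F(V)}\mathbf E_F|\hat f_n-f|_p\le(1+o(1))\,\Gamma_p(n).$$

We need a normal approximation for quadratic forms. Its proof is the usual Gaussian interpolation (cf. [16, Ch. 6]).

**Lemma 3.1.** *Let $\xi$ be a standard Gaussian vector and $\eta_k=\xi^\top B_k\xi-\operatorname{tr}B_k$, $k\le n$, where the $B_k$ are symmetric, $\|B_k\|\le\vartheta$ and $\operatorname{tr}B_k^2\le C$. Let $\eta^*$ be centred Gaussian with the covariance of $\eta$. Then for every 1-Lipschitz function $\Phi$*
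$$|\mathbf E\Phi(\eta)-\mathbf E\Phi(\eta^*)|\le Cn^2\sqrt\vartheta.$$

*Proof.* Let $\Phi_\delta$ be the convolution of $\Phi$ with the law $\mathcal N(0,\delta^2I)$. Then $|\Phi-\Phi_\delta|\le\delta\sqrt n$ and $|\partial_k\partial_l\Phi_\delta|\le1/\delta$. Take $\eta^*$ independent of $\xi$ and put $\eta^t=\sqrt t\,\eta+\sqrt{1-t}\,\eta^*$. Gaussian integration by parts gives $\mathbf E\eta_kg(\xi)=\mathbf E(B_k\xi,\nabla g(\xi))$, and hence
$$\frac d{dt}\mathbf E\Phi_\delta(\eta^t)=\sum_{k,l}\mathbf E\,\partial_k\partial_l\Phi_\delta(\eta^t)\,\big(\xi^\top B_kB_l\xi-\operatorname{tr}B_kB_l\big).$$
The last bracket has mean zero and variance at most $C\vartheta^2$. The total error is thus at most $2\delta\sqrt n+Cn^2\vartheta/\delta$. Choose $\delta=\sqrt\vartheta$. ∎

*Proof of Theorem 3.1.* We begin with the bias. The function $(f/\sqrt{\psi'})\circ\psi^{-1}$ is analytic in $E_R$, and in each smaller confocal ellipse it is bounded uniformly in $f$. By Bernstein's theorem there is $g\in\Psi\mathcal P_n$ with $|f-g|_\infty\le CT^{-1/2-\varepsilon/4}$.

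The function $\sum Q(\varphi_k,f)\varphi_k-g$ is the $Q$-orthogonal projection of $f-g$ onto $\Psi\mathcal P_n$. By (2.7) and (2.9) its uniform norm is at most $T^{-1/2-\varepsilon/4+o(1)}$. With (3.1) we get $|\mathbf E\hat f_n-f|_\infty=o(T^{-1/2})$.

For the random part put $\eta_k=\hat Q(\varphi_k)-\mathbf E\hat Q(\varphi_k)$ and $\Phi(\theta)=|\sum\theta_k\varphi_k|_p$. Lemma 3.1 applies with $B_k=\frac12\Omega^{1/2}A(\varphi_k)\Omega^{1/2}$. By (2.9), both $\vartheta$ and the Lipschitz constant of $\Phi$ are at most $T^{-1/2+o(1)}$. By (3.1), the covariance of $\eta$ is at most $(M+C/T)^2I$. So for a standard Gaussian vector $\xi'$ in $\mathbb R^n$
$$\mathbf E\Phi(\eta)\le(M+C/T)\,\mathbf E\Phi(\xi')+T^{-3/4+o(1)}.$$
The first relation of (2.9) and comparison of covariances give $M\,\mathbf E\Phi(\xi')=(1+o(1))\Gamma_p(n)$. Since $\Gamma_p(n)\ge cT^{-1/2}$, the remainders are negligible. ∎

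**3.2.** When $\kappa_T$ stays positive we estimate $f$ inside $J_\kappa$ and continue the estimate analytically. That harmonic measure governs such continuation is classical; see [17] for the deterministic problem.

**Theorem 3.2.** *Let $\kappa_T\to\kappa\in(0,\kappa^*)$ and let $J=[\alpha',\beta']$ lie in the interior of $J_\kappa$. Then $\Delta_p(T)\le T^{-\omega(J)/2}(\ln T)^C$ for large $T$.*

*Proof.* Take $n=\lceil C\ln T\rceil$ with $C$ so large that every admissible $f$ is within $C/T$ on $J$ of some $g_f\in\mathcal P_n$. Put $\chi=((\lambda-\alpha')(\beta'-\lambda))_+$ and $\langle g,h\rangle=\int_Jgh\chi K\,d\lambda$. In this proof the norms of polynomials are taken on $J$.

Markov's inequality gives $\int_Jg^2\chi\ge cn^{-8}\|g\|_{\rm Lip}^2$ for $g\in\mathcal P_n$. Since $\rho\ge c$ on $J$ for large $T$, Lemma 2.2(iv) gives $\langle g,g\rangle\ge cTn^{-8}\|g\|_{\rm Lip}^2$. So an orthonormal basis $\varphi_k$ of $(\mathcal P_n,\langle\cdot,\cdot\rangle)$ satisfies $\|\varphi_k\|_{\rm Lip}\le Cn^4T^{-1/2}$.

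The function $\chi\varphi_k$ is supported at a positive distance from $B^c$, and $\|f\|_{\rm Lip}\le C$ on $[a,b]$. For this pair the product of differences in (2.6) is therefore at most $C\|\varphi_k\|_{\rm Lip}|e^{i\lambda}-e^{i\lambda'}|^2$ in modulus. By Lemma 2.2(i), (ii),
$$|Q(\chi\varphi_k,f)-\langle\varphi_k,g_f\rangle|\le C\|\varphi_k\|_{\rm Lip}.$$
By (3.1) and (2.7), $\mathbf E|\hat Q(\chi\varphi_k)-\langle\varphi_k,g_f\rangle|\le Cn^4$. Hence $\tilde f=\sum\hat Q(\chi\varphi_k)\varphi_k$ satisfies
$$\mathbf E\max_J|\tilde f-f|\le Cn^9T^{-1/2}.$$

From a countable set of admissible densities, dense in the norm of $C(J)$, choose the first $\hat f$ which minimises $\max_J|\hat f-\tilde f|$ up to $1/T$. Then $\delta=\max_J|\hat f-f|$ has $\mathbf E\delta\le Cn^9T^{-1/2}$, and $|\hat f-f|\le2M$ in $G$. The two-constants theorem, that is, the maximum principle for $\ln|\hat f-f|$ in $G\setminus J$, gives $|\hat f-f|_\infty\le2M(\delta/2M)^{\omega(J)}$. Jensen's inequality finishes the proof. ∎

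## 4. Lower bounds.

**4.1.** In this section $e^s=V/(2\pi M)$. We use the spectral measures $M'(1+h)\nu$, where $0<M'\le M$ and $h$ is given on $[a,b]$. They put mass at most $V$ on $B^c$. Under such a measure the vector $Y/\sqrt{M'}$, which we again call $Y$, has the law $\mathcal N(0,I+A(h))$.

**Theorem 4.1.** *Let $\kappa_T\to0$, $0<\varepsilon<1$ and $n=\lfloor(1-\varepsilon)\ln T/(2\ln R)\rfloor$. Then $\Delta_p(T)\ge(1-o(1))\,\Gamma_p(n)$.*

*Proof.* Fix a small $\delta>0$ and a real polynomial $\gamma$ with $|\gamma/\sqrt{\psi'}-1|\le\delta$ on $[a,b]$. Let $\varphi_k$ be a $Q$-orthonormal basis of $\{\gamma\cdot(q\circ\psi):q\in\mathcal P_n\}$. Put $h_\theta=\sum\theta_k\varphi_k$ and $\Theta=\{\theta\in\mathbb R^n:|\theta|\le n^3\}$. By (2.9) and (2.1), uniformly on $\Theta$,
$$|h_\theta|_\infty\le T^{-1/2+o(1)},\qquad\sup_G|h_\theta|\le R^nT^{-1/2+o(1)}\to0.$$
So for large $T$ all the measures $(1-\delta)M(1+h_\theta)\nu$, $\theta\in\Theta$, belong to $\mathcal F(V)$.

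Write $A=A(h_\theta)$, $A_k=A(\varphi_k)$ and $\eta_k=\frac12(Y^\top A_kY-\operatorname{tr}A_k)$. Since $\operatorname{tr}A^2=2|\theta|^2$, Taylor's formula gives
$$\ln\frac{d\mathbf P_\theta}{d\mathbf P_0}=-\tfrac12\ln\det(I+A)+\tfrac12Y^\top\big(I-(I+A)^{-1}\big)Y=(\theta,\eta)-\tfrac12|\theta|^2+r(\theta),$$
$$|r(\theta)|\le|Y^\top A^2Y-\operatorname{tr}A^2|+C\|A\|\big(\operatorname{tr}A^2+Y^\top A^2Y\big).$$
Thus $\sup_\Theta|r|\le Cn^6W+T^{-1/2+o(1)}$, where $W=\sum_{k,l}|Y^\top A_kA_lY-\operatorname{tr}A_kA_l|$. Under $\mathbf P_\theta$ each difference in $W$ has mean $\operatorname{tr}A_kA_lA=O(\|A\|)$ and variance $O(\|A_k\|^2)$. Hence $\mathbf E_\theta W\le T^{-1/2+o(1)}$ uniformly on $\Theta$. Moreover $\mathbf E_\theta\eta=\theta$ and $\mathbf E_\theta|\eta-\theta|^2\le Cn$.

Let $\theta$ be uniformly distributed on $\Theta$. Then $|\theta|\le n^3-2n$ with probability $(1-2n^{-2})^n\to1$. So, with probability tending to one, $|\eta|\le n^3-n$ and $\sup_\Theta|r|\le T^{-1/4}$. On this event the posterior law of $\theta$ is within $o(1)$ of $\mathcal N(\eta,I)$ in total variation, uniformly in $Y$.

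Let $\xi$ be standard Gaussian in $\mathbb R^n$. Truncate the loss at $L=L_0\mathbf E|h_\xi|_p$ with $L_0$ fixed. By Anderson's inequality every estimator $\hat h$ has Bayes risk
$$\mathbf E|\hat h-h_\theta|_p\ge\mathbf E\min(|h_\xi|_p,L)-o(L)\ge\big(1-C/L_0-o(1)\big)\mathbf E|h_\xi|_p.$$
By (2.9), $Q(\gamma\cdot(q\circ\psi))\le(1+\delta+o(1))^2\,T\|q\|_\rho^2/2\pi$. Comparison of covariances gives
$$M\,\mathbf E|h_\xi|_p\ge\Big(\frac{1-\delta}{1+\delta}-o(1)\Big)\Gamma_p(n).$$
The risk for $f$ is $(1-\delta)M$ times the risk for $h$. Let $T\to\infty$, and then $L_0\to\infty$ and $\delta\to0$. ∎

The bounds for $\Delta_p(T)$ in Theorems 3.1 and 4.1 hold for every fixed $\varepsilon$. Hence they also hold for some $\varepsilon_T$ tending to zero slowly enough. Both values of $n$ are then equivalent to $\ln T/(2\ln R)$, and Lemma 2.5 yields **assertions (i) and (ii)** of Theorem 1.1.

**4.2.** For the other two assertions two hypotheses suffice. If $\|A(h)\|\le\frac12$, the Kullback–Leibler divergence of $\mathcal N(0,I+A(h))$ from $\mathcal N(0,I)$ is
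$$\tfrac12\big(\operatorname{tr}A(h)-\ln\det(I+A(h))\big)\le Q(h).$$
If, in addition, $M'\nu$ and $M'(1+h)\nu$ belong to $\mathcal F(V)$, the triangle inequality and Pinsker's inequality give
$$\Delta_p(T)\ge\tfrac12M'|h|_p\big(1-\sqrt{Q(h)/2}\big).\tag{4.1}$$

Let $\kappa_T\to\kappa\in(0,\kappa^*)$, and let a closed interval $J\subset(a,b)$ contain $J_\kappa$ in its interior. Define $\psi_J,R_J$ like $\psi,R$, with $J$ in place of $[a,b]$. Then
$$\omega_J=1-\ln\big|\psi_J+\sqrt{\psi_J^2-1}\big|\big/\ln R_J.$$
Let $n$ be the least integer with $R_J^n\ge\sqrt T$, and let $t_n$ be the Chebyshev polynomial of degree $n$. Take $M'=M/2$ and $h=\varepsilon R_J^{-n}t_n(\psi_J)$ with a small fixed $\varepsilon$.

We have $|h|\le\varepsilon$ in $G$ and $|h|\le\varepsilon T^{-1/2}$ on $J$. On $[a,b]\setminus J$ Lemma 2.1 gives $\ell-2U\ge c$, so $K$ is exponentially small there by Lemma 2.2(iii). By (2.7), $Q(h)\le C\varepsilon^2+o(1)$, which is less than $1$ for small $\varepsilon$.

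On the other hand $|h(\lambda)|\ge cT^{-\omega_J(\lambda)/2}$ on $[a,b]\setminus J$. The continuous function $\omega_J$ attains its minimum over $[a,b]$ on this set. So (4.1) gives
$$\Delta_p(T)\ge T^{-\omega(J)/2-o(1)}.$$

Finally, $\omega(J)$ is continuous in the endpoints of $J$. Indeed, for $J\subset J'$ the maximum principle gives $0\le\omega_{J'}-\omega_J\le\max_{J'}(1-\omega_J)$. For intervals near $J_\kappa$, comparison with a thin ellipse around $J$ bounds the right side by $C|J'\setminus J|^{1/2}$. Letting $J\to J_\kappa$ here and in Theorem 3.2 proves **assertion (iii)**. The inequalities $0<\omega(J_\kappa)<1$ hold because $a<\alpha<\beta<b$.

**4.3.** Let $\liminf\kappa_T>\kappa^*$, and take $M'=M$, $h\equiv-1$. By Lemma 2.2(iii) and (2.7), $Q(h)\to0$, and hence also $\|A(h)\|\to0$. So (4.1) gives $\liminf\Delta_p(T)\ge\frac M2(b-a)^{1/p}$. Since $0\le f\le M$, the estimator $M/2$ attains this bound. This proves **assertion (iv)**, for any region $G$, and completes the proof of Theorem 1.1. ∎

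## 5. General regions and intervals.

**5.1.** We prove Theorem 1.2, first for $0<a<b<\pi$; the case $b<0$ is its mirror image. Choose ellipses $E'\subset G\subset E''$ with foci $a,b$. The risk for $G$ lies between the risks for $E''$ and $E'$, and it does not decrease with $V$.

If $\ln V_T=O(T/\ln^2T)$, then $u_T$ is bounded for both ellipses, and (1.5) gives $\Delta_p\asymp r_p$. Otherwise replace $V_T$ by $\min(V_T,e^{T/\ln T})$. Then $\kappa_T\to0$ and $u_T$ is unbounded. For $p>4$ we have $r_p^*=r_p$, so (1.5) shows that $\Delta_p/r_p$ is unbounded. Assertion (ii) follows from Theorem 3.2 for $E'$, monotonicity in $V$, and 4.3.

**5.2.** Next let $a=-b$ and let $G$ be an ellipse with foci $\pm b$, so that $\psi(\lambda)=\lambda/b$. Now $B$ is a single arc and $f$ is even. The proofs above need three changes.

1. Put $\alpha=-\beta$ and $D=(\cos\lambda-\cos\beta)/(\cos\lambda-\cos b)$, and keep only the second factor in $H$ and in (2.4). The integral $\kappa=\int_\beta^b\sqrt{-D}$ is strictly decreasing in $\beta\in[0,b]$. So Lemma 2.1 holds with $\kappa^*=2\ln\tan\frac{\pi+b}4$, which is the critical value of [12]. Lemma 2.2 is unchanged.

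2. Use only even functions and even polynomials, and a symmetric $J$ in Theorem 3.2. The integrals over $[a,b]$ in (2.6), (2.7), Lemma 2.3 and (2.9), and the scalar product in 3.2, acquire the factor $\frac12$. The proofs of Theorems 3.1, 3.2 and 4.1 and of 4.3 then apply as written, with $Z_n$ replaced by $\sqrt2$ times its even part.

3. The norm of the even part does not exceed the norm of $Z_n$, so the upper bound in (1.5) persists up to the factor $\sqrt2$. The lower bound $c\,r_p^*e^{(1-\varepsilon)u_T}$ follows by keeping the even $k$ in (2.8). By (2.11), the even terms give asymptotically one half of $\Lambda_n(x)$ when $|x|\ge\frac12$ and $n\sqrt{1-x^2}\to\infty$. So Step 1 of Lemma 2.5 and comparison of covariances give the lower bound $c\,r_p$ for $p\le4$.

These are all the bounds used in 5.1.

**5.3.** Finally let $a<0<b$ and let $G$ be arbitrary. By symmetry we may assume $|a|\le b$, so that $B=[-b,b]$. An estimator on $[0,b]$ can be reflected, so the minimax risks on $[a,b]$ and on $[-b,b]$ differ by a factor of at most $2$.

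Let $G_0\subset G$ be a thin rectangle around $[0,b]$. The functions $f(z)$ on $G_0$ and $f(-z)$ on $-G_0$ agree near the origin, and hence on $G_0\cap(-G_0)$. So $f$ continues, with the bound $M$, to a fixed ellipse with foci $\pm b$. A larger ellipse with the same foci contains $G$. Thus $\mathcal F(V)$ lies between two classes of the kind treated in 5.2, and the argument of 5.1 applies. The two hypotheses of 4.3 give the limit $\frac M2(b-a)^{1/p}$ directly. Theorem 1.2 is proved. ∎
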